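\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{S}^{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On a problem of E. Meckes for several arcs\\ and several frequency bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a finite union of arcs of the unit circle and $B$ a union of $\ell$ bounded intervals. We consider the eigenvalues $p_j$ of the kernel $\sum_{k\in nB\cap\Z}e^{ik(x-y)}$ restricted to $A$. For one arc and $\ell=1$, their exponential decay is the subject of a problem of E. Meckes, which Kryvonos and Saff related to logarithmic energy. For $\ell\ge2$ the underlying point process is no longer a log gas. We prove that $n^{-1}\#\{j:p_j>e^{-xn}\}$ converges for every $x>0$. The limit is the derivative of the minimal Dirichlet energy of an $\ell\times\ell$ Hermitian matrix field that commutes with its gradient and satisfies an obstacle condition on the circle. The same energy gives the leading asymptotics of the corresponding Toeplitz minors with symbol $e^{nV}$, for piecewise continuous $V$, and a large deviation principle extending that of Hiai and Petz. It also determines the limiting distribution of the exponentially small eigenvalues of time and frequency limiting to two finite unions of bounded intervals.
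\end{abstract}

\section{Introduction}

Let $S\subset\Z$ have $N$ elements, and let $m$ be normalized arc length on the unit circle $\T$. The quotient of $\det[z_i^{k}]_{i\le N,\,k\in S}$ by the Vandermonde determinant is, up to sign, an irreducible character $\chi_S$ of the unitary group $\mathbb U(N)$. If a random unitary matrix has density $|\chi_S|^2$ with respect to Haar measure, its eigenvalues $z_1,\dots,z_N$ form a determinantal point process on $(\T,m)$ with kernel
\[
K_S(e^{ix},e^{iy})=\sum_{k\in S}e^{ik(x-y)}.
\]
This process also describes free fermions whose momenta fill $S$. Haar measure itself corresponds to a set of consecutive integers.

Let $A\subset\T$ be a finite union of arcs with $0<m(A)<1$. By \cite{HKPV}, the number $\mathcal N_A$ of points in $A$ is distributed as a sum of independent Bernoulli variables. Their parameters $p_j\in(0,1)$ are the nonzero eigenvalues of $K_S$ restricted to $A$. Equivalently, they are the eigenvalues of $T_S(\I_A)$, where
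\[
T_S(f):=[\widehat f(j-k)]_{j,k\in S}.
\]
We fix real numbers $a_1<b_1\le a_2<b_2\le\dots\le a_\ell<b_\ell$ and take
\[
B:=\bigcup_{k=1}^{\ell}[a_k,b_k),\qquad S=S_n:=nB\cap\Z .
\]
The large parameter $n$ need not be an integer. For a fixed $C>0$, put
\[
G(x,n):=\{j:p_j>Ce^{-xn}\}.
\]

E. Meckes asked for the asymptotics of $|G(x,n)|$ when $A$ is an arc and $B=[0,1)$. L. Kryvonos and E. B. Saff \cite{KS} found the asymptotics of its averages in $x$. They used the large deviation principle (LDP) of F. Hiai and D. Petz \cite{HP}, whose rate function is the logarithmic energy. That principle rests on the product formula for the Vandermonde determinant. When $B$ has several components, the density contains the oscillating factor $|\chi_S|^2$, and this route is closed. Our purpose is to find what replaces the logarithmic energy.

Write $z=e^{t+i\theta}$, so that $\C\setminus\{0\}$ is a cylinder and $\T=\{t=0\}$. Gradients and double integrals refer to $(t,\theta)$, and matrices carry the Hilbert--Schmidt norm. Put $a=\diag(a_k)$, $b=\diag(b_k)$ and
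\[
X_0:=-2ta\quad(t\le0),\qquad X_0:=-2tb\quad(t\ge0).
\]
A continuous function $X$ on the cylinder, with values in the $\ell\times\ell$ Hermitian matrices, will be called \textit{admissible} if $\nabla(X-X_0)\in L^2$, if $X$ is diagonal for all large $|t|$, and if
\begin{equation}\label{comm}
[X,\partial_tX]=[X,\partial_\theta X]=0\quad\text{almost everywhere}.
\end{equation}
Its \textit{energy} is
\begin{equation}\label{energy}
\cJ(X):=\frac1{8\pi}\iint\|\nabla(X-X_0)\|^2+\int_{\T}\Tr\big((b-a)X\big)\,dm .
\end{equation}
For a Hermitian matrix $Z$, let $E_c(Z)$ be the span of its eigenvectors with eigenvalues at least $c$, and let $\one=(1,\dots,1)^{T}$. For a real piecewise continuous function $V$ on $\T$ we define
\begin{equation}\label{Lambda}
\Lambda_B(V):=\inf\big\{\cJ(X):\ X\text{ admissible},\ \one\in E_{V(z)}(X(z))\text{ for all }z\in\T\big\}.
\end{equation}
Our main result is the following.

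\begin{theorem}\label{main}
Let $A$ and $B$ be as above. The function $x\mapsto\Lambda_B(x\I_A)$ is convex and continuously differentiable on $\R$. If $q_{A,B}$ denotes its derivative, then for every $x>0$
\[
\lim_{n\to\infty}\frac{|G(x,n)|}{n}=q_{A,B}(x),\qquad
\lim_{n\to\infty}\frac{\#\{j:1-p_j<Ce^{-xn}\}}{n}=q_{A,B}(-x).
\]
\end{theorem}

We derive it from the next theorem, which is the multiband form of the Hiai--Petz principle.

\begin{theorem}\label{LDP}
Let $B$ be a finite union of bounded intervals.

i) For every real piecewise continuous $V$ on $\T$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\det T_{S_n}(e^{nV})=\Lambda_B(V).
\]

ii) The measures $\mu_n=\frac1n\sum_i\delta_{z_i}$ of the process with kernel $K_{S_n}$ satisfy an LDP in the weak topology, with speed $n^2$ and rate function
\[
I_B(\mu)=\sup_{V\in C(\T,\R)}\Big\{\int V\,d\mu-\Lambda_B(V)\Big\}.
\]
\end{theorem}

\noindent\textbf{Remark.} For $\ell=1$, condition (\ref{comm}) is automatic, and (\ref{Lambda}) is the obstacle problem dual to the weighted logarithmic energy problem. For $\ell\ge2$, diagonal fields treat the bands as independent. The interaction between bands comes from the fact that the eigenvectors of $X$ may change where eigenvalues meet. For $\ell=2$ we reduce (\ref{Lambda}) to a problem for three real functions (Proposition \ref{two}). All our asymptotics are of leading order. We prove no rate of convergence, and we evaluate $\Lambda_B$ in closed form only in the range of Proposition \ref{gauss}.

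\medskip

Theorem \ref{main} carries over to classical time and frequency limiting.

\begin{theorem}\label{line}
Let $A,B\subset\R$ be finite unions of bounded intervals of positive length. Let $\lambda_j(n)$ be the eigenvalues of the operator on $L^2(A)$ with kernel $\frac1{2\pi}\int_{nB}e^{i\xi(y-y')}d\xi$, and let $A_L=\{e^{iy/L}:y\in A\}$. For every $x>0$, the following two limits exist and are equal:
\[
\lim_{n\to\infty}\frac{\#\{j:\lambda_j(n)>e^{-xn}\}}{n}=\lim_{L\to\infty}q_{A_L,LB}(x).
\]
\end{theorem}

The proof also allows exponential weights in both variables.

\begin{corollary}\label{weights}
Let $U$ be real and continuous on $[0,1]$, and $V$ real and piecewise continuous on $\T$. Let $e^{n\gamma_1},\dots,e^{n\gamma_n}$ be the eigenvalues of the matrix
\[
\big[e^{nU(j/n)/2}\,\widehat{e^{nV}}(j-k)\,e^{nU(k/n)/2}\big]_{j,k=0}^{n-1}.
\]
Then $\frac1n\sum_j\delta_{\gamma_j}$ converges weakly as $n\to\infty$.
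\end{corollary}

For consecutive frequencies much is known. D. Slepian \cite{Slepian} studied the $p_j$ for one arc by means of a commuting differential operator. C. Charlier and T. Claeys \cite{CC} analyzed the Toeplitz determinants with an exponentially large jump. S. Finski \cite{Finski} obtained the logarithmic distribution of small eigenvalues for general symbols, also on projective manifolds, in the framework of \cite{BB}. There the function spaces consist of sections of powers of a line bundle. Our spaces are not of this kind, since a product of functions with spectrum in $nB$ need not have spectrum in $2nB$.

For two finite unions of intervals, H. J. Landau and H. Widom \cite{LW} found two terms of the counting function at a fixed threshold. For thresholds that decrease with $n$, A. Kulikov and M. Dam Larsen \cite{KDL} proved uniform estimates up to constant factors; see \cite{GHM} for explicit bounds in a discrete setting. On the side of characters, the asymptotics in \cite{GZ,GM} concern real spherical integrals and Schur functions of positive arguments, which do not oscillate. We know of no earlier proof that the limits in Theorems \ref{main} and \ref{line} exist for general $A$ and $B$.

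Several of our tools come from elsewhere. The passage from the moment generating function of $\mathcal N_A$ to the $p_j$ follows \cite{KS}, where the use of large deviations is credited to T. Liu and E. Meckes. The functional $\cS$ of Section \ref{aux} is Donaldson's functional \cite{Don92}, written in the triangular coordinates used for the Wess--Zumino--Witten action \cite{Gaw}. Proposition \ref{szego} is a form of the matrix strong Szeg\H o theorem, and we prove it by differentiating the determinant, as in \cite{Widom}. Replacing a weight by the inverse of its reproducing kernel is familiar from \cite{Don05,BB}. Finally, admissible fields may be viewed as maps into a Euclidean building \cite{GS}, and the role of such maps in WKB problems \cite{KNPS} suggested (\ref{Lambda}). No theory of buildings is used below.

In Section \ref{asym} we deduce the other results from Theorem \ref{LDP}\,i). In Section \ref{ensect} we prove that statement and study the energy problem.

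\section{Asymptotics for $p_j$}\label{asym}

In this section we assume Theorem \ref{LDP}\,i) and write $\Lambda=\Lambda_B$. By Andr\'eief's identity,
\begin{equation}\label{mgf}
\Lambda_n(V):=\frac1{n^2}\log\det T_{S_n}(e^{nV})=\frac1{n^2}\log\mathbb E\exp\Big(n\sum_iV(z_i)\Big).
\end{equation}
Hence $\Lambda_n$ and $\Lambda$ are convex and nondecreasing in $V$. From now on, $C$ denotes various constants independent of $n$.

\begin{lemma}\label{short}
Given $K,M,\ve>0$, there is $\delta>0$ with the following property for large $n$. If a Laurent polynomial $p$ of degree at most $Kn$ vanishes to order at least $\ve n$ at $z_0\in\T$, then $|p(z)|\le e^{-Mn}\|p\|_{L^2(m)}$ for $|z-z_0|\le\delta$.
\end{lemma}

\begin{proof}
On $|z-z_0|\le1/2$ we have $|p|\le e^{Cn}\|p\|_{L^2(m)}$, with $C=C(K)$. On the smaller disk, the Schwarz lemma gives the additional factor $(2\delta)^{\ve n}$.
\end{proof}

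\begin{lemma}\label{diff}
For each real piecewise continuous $V$ there is a measure $\mu_V$ without atoms such that
\[
\frac{d}{ds}\Lambda(V+s\psi)\Big|_{s=0}=\int\psi\,d\mu_V
\]
for every real piecewise continuous $\psi$.
\end{lemma}

\begin{proof}
Reweight the process by $\exp(n\sum V(z_i))$. The result is determinantal, and its kernel is the orthogonal projection $\Pi$ onto the span of $e^{nV/2}z^j$, $j\in S_n$. The variance of $\sum z_i^k$ is $\|(I-\Pi)z^k\Pi\|_{HS}^2$. This is at most $\ell|k|$, because the operator is a contraction of rank at most $|(S_n+k)\setminus S_n|$.

Let $\psi$ be a real trigonometric polynomial. The second derivative of $s\mapsto\Lambda_n(V+s\psi)$ is the variance of $\sum\psi(z_i)$ under a reweighted law, so it is bounded uniformly in $n$ and $s$. Thus $s\mapsto\Lambda(V+s\psi)$ is differentiable and the first derivatives converge. In particular, the mean of $\mu_n$ under the reweighted law converges weakly to a measure $\mu_V$, and the formula holds for such $\psi$.

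For a sufficiently short arc $\gamma$, Lemma \ref{short} shows that all but $\lceil\ve n\rceil$ eigenvalues of $\Pi\I_\gamma\Pi$ are exponentially small. The mean number of points in $\gamma$ is therefore at most $\ve n+2$, so $\mu_V$ has no atoms. A piecewise continuous $\psi$ then lies between trigonometric polynomials $\psi^\pm$ with $\int(\psi^+-\psi^-)\,d\mu_V$ arbitrarily small. By monotonicity, both one-sided derivatives in the direction $\psi$ lie between $\int\psi^-d\mu_V$ and $\int\psi^+d\mu_V$.
\end{proof}

\subsection{Proofs of Theorems \ref{main} and \ref{LDP}\,ii)}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{diff}, the convex function $x\mapsto\Lambda(x\I_A)$ is differentiable, hence $C^1$. It is the limit of the convex functions
\[
\Lambda_n(x\I_A)=\frac1{n^2}\sum_j\log(1-p_j+p_je^{nx}),
\]
so their derivatives converge as well. With $x_j=\frac1n\log\frac{1-p_j}{p_j}$, this says that
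\[
\frac1n\sum_j\frac1{1+e^{n(x_j-x)}}\longrightarrow q_{A,B}(x),\qquad x\in\R.
\]
Up to an exponentially small error, $\frac1n\#\{j:x_j<x\}$ lies between the left sides at $x-\ve$ and $x+\ve$. By continuity of $q_{A,B}$, it tends to $q_{A,B}(x)$, and this remains true if $x$ is replaced by $x+o(1)$. For $x>0$, the two conditions in the theorem have the forms $x_j<x+O(1/n)$ and $x_j<-x+O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LDP}\,ii)]
By (\ref{mgf}) and Lemma \ref{diff}, any finite collection of Fourier coefficients of $\mu_n$ has a limiting logarithmic moment generating function that is finite and differentiable everywhere. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives an LDP for this collection, whose rate function is the Legendre transform. The $\mu_n$ lie in a compact set of measures, on which the Fourier coefficients generate the weak topology. The projective limit theorem \cite[Theorem 4.6.1]{DZ} therefore gives the LDP for $\mu_n$, with the supremum in $I_B$ taken over trigonometric polynomials. These are dense, and $\Lambda$ is continuous in the uniform norm.
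\end{proof}

\subsection{Proof of Theorem \ref{line}}

\begin{proof}
Let $A\subset[-\rho,\rho]$ and $L\ge\rho$. For $u\in L^2(A)$, let $F$ be its unitary Fourier transform, and put
\[
Q(E)=\int_E|F|^2,\qquad Q_L(E)=\frac1L\sum_{j/L\in E}|F(j/L)|^2 .
\]
Then $Q(\R)=Q_L(\R)=\|u\|^2$. The quadratic form $Q(nB)$ has the eigenvalues $\lambda_j(n)$. The nonzero eigenvalues of $Q_L(nB)$ are the $p_j$ of the pair $A_L$, $LB$.

Fix $\ve>0$, and require $F$ to vanish to order $\lceil\ve n\rceil$ at each endpoint of $nB$. This defines a subspace $\mathcal U$ of codimension at most $2\ell\lceil\ve n\rceil$. Since $|F(\xi)|\le Ce^{\rho|\operatorname{Im}\xi|}\|u\|$, we can apply the Schwarz lemma on disks of radius $n$. It gives $\delta>0$, independent of $L$, such that for $u\in\mathcal U$ and large $n$ the $\delta n$-neighborhoods of the endpoints contribute at most $e^{-2xn}\|u\|^2$ to either $Q$ or $Q_L$.

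Now suppose also that $\delta L>ex$. Put $M=\lfloor\delta Ln/e\rfloor$ and
\[
\varphi(\xi)=\frac{\sin\pi L\xi}{\pi L\xi}\Big(\frac{\sin(L\xi/M)}{L\xi/M}\Big)^{M}.
\]
The product of $F$ with a translate of the second factor has exponential type at most $\rho+L\le\pi L$. The sampling and reproducing formulas for this product give
\[
F(\xi)=\sum_jF(j/L)\varphi(\xi-j/L)=L\int F(\eta)\varphi(\xi-\eta)\,d\eta .
\]
We have $|\varphi|\le1$, and $|\varphi(\xi)|\le e^{-M}(\delta n/|\xi|)^M$ for $|\xi|\ge\delta n$. By the Cauchy--Schwarz inequality, for $u\in\mathcal U$,
\[
Q(nB)\le Cn^2\big(Q_L(nB)+e^{-2xn}\|u\|^2\big),
\]
and the same holds with $Q$ and $Q_L$ interchanged. We now use the min-max principle, Theorem \ref{main} and the continuity of $q_{A_L,LB}$. They show that the upper and lower limits of $\frac1n\#\{j:\lambda_j(n)>e^{-xn}\}$ are within $2\ell\ve$ of $q_{A_L,LB}(x)$. This holds for all large $L$, and $\ve$ is arbitrary.
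\end{proof}

\section{The energy problem}\label{ensect}

We give each frequency band its own coordinate. For $\alpha,\beta\in\Z^\ell$ with $\alpha_k<\beta_k$, let $\cV_{\alpha\beta}$ be the space of $\C^\ell$-valued Laurent polynomials with basis
\[
z^je_k,\qquad \alpha_k\le j<\beta_k,\quad 1\le k\le\ell .
\]
For a positive semidefinite matrix function $w$ on $\T$, let $\cG_{\alpha\beta}(w)$ be the Gram determinant of this basis for the form $\|s\|_w^2=\int s^*ws\,dm$. It is nondecreasing in $w$. For
\begin{equation}\label{ab}
\alpha_k=\lceil na_k\rceil,\qquad\beta_k=\lceil nb_k\rceil
\end{equation}
we have $\cG_{\alpha\beta}(f\one\one^*)=\det T_{S_n}(f)$. So Theorem \ref{LDP}\,i) is the case $r=1$ of the next result.

\begin{theorem}\label{general}
Let $v_1=\one,v_2,\dots,v_r$ be nonzero vectors in $\C^\ell$, and $V_1,\dots,V_r$ real piecewise continuous functions on $\T$. Put $w_n=\sum_ie^{nV_i}v_iv_i^*$. Then, with $\alpha,\beta$ as in (\ref{ab}),
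\[
\lim_{n\to\infty}\frac{\log\cG_{\alpha\beta}(w_n)}{n^2}=\inf\big\{\cJ(X):X\text{ admissible},\ v_i\in E_{V_i}(X)\text{ on }\T\text{ for all }i\big\}.
\]
\end{theorem}

\begin{proof}[Proof of Corollary \ref{weights}]
Changing $U$ by at most $\ve$ moves each ordered $\gamma_j$ by at most $\ve$. So it suffices to treat step functions $U$, with values $U_k$ on intervals $[a_k,b_k)$ that partition $[0,1)$. Then
\[
\prod_j(e^{n\gamma_j}+e^{nx})=e^{n\sum_jU(j/n)}\,\cG_{\alpha\beta}\Big(e^{nV}\one\one^*+\sum_ke^{n(x-U_k)}e_ke_k^*\Big).
\]
By Theorem \ref{general}, $\frac1n\sum_j\max(\gamma_j,x)$ converges for every real $x$. As the $\gamma_j$ are uniformly bounded, weak convergence follows.
\end{proof}

\subsection{Auxiliary results}\label{aux}

Write $\langle f\rangle_t$ for the mean of $f$ over the circle at height $t$. Let $\cJ_T$ be (\ref{energy}) with the double integral restricted to $|t|<T$. Expanding the square gives
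\begin{equation}\label{JT}
\cJ_T(X)=\frac1{8\pi}\iint_{|t|<T}\|\nabla X\|^2+T(\|a\|^2+\|b\|^2)+\langle\Tr bX\rangle_T-\langle\Tr aX\rangle_{-T}.
\end{equation}

Put $\zeta=t+i\theta$ and $\partial=\partial_\zeta=z\partial_z$. Let $W$ be a positive definite matrix function, and write $W=g^*g$, where $g$ is upper triangular with diagonal entries $e^{h_k/2}$. Then
\begin{equation}\label{hk}
e^{h_k}=\min\{\xi^*W\xi:\xi\in e_k+\operatorname{span}(e_1,\dots,e_{k-1})\}.
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi=\Phi(W):=(g^*)^{-1}(\partial W)g^{-1}=(\partial g)g^{-1}+\big((\bar\partial g)g^{-1}\big)^*.
\end{equation}
Let $\Phi_l,\Phi_d,\Phi_u$ be its strictly lower, diagonal and strictly upper parts, so that $\Phi_d=\diag(\partial h_k)$. We set
\[
\cL(W):=\|\Phi_d\|^2+2\|\Phi_l\|^2 .
\]
Gram determinants will be expressed through $\cL$, while $\cJ$ corresponds to $\|\Phi\|^2$. Part i) of the next lemma lets us pass from either one to the other at negligible cost.

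\begin{lemma}\label{alg}
i) For $\kappa\ge1$, let $W^{[\kappa]}=g^*\diag(\kappa,\dots,\kappa^\ell)g$. Then $W\le W^{[\kappa]}\le\kappa^\ell W$. Passing from $W$ to $W^{[\kappa]}$ adds $k\log\kappa$ to $h_k$, preserves $\Phi_d$, and multiplies each off-diagonal entry of $\Phi$ by a positive factor not exceeding $\kappa^{-1/2}$.

ii) If $W=e^Z$ with $Z$ Hermitian, then
\[
4\|\Phi\|^2\ge\|\nabla Z\|^2+\tfrac1{12}\|[Z,\nabla Z]\|^2,
\]
and $4\|\Phi\|^2=\|\nabla Z\|^2$ wherever $[Z,\nabla Z]=0$.
\end{lemma}

\begin{proof}
In i), $g$ is multiplied on the left by $\diag(\kappa^{k/2})$. The $(j,k)$ entry of $dg\,g^{-1}$, $j\le k$, is then multiplied by $\kappa^{(j-k)/2}$.

In ii), $\Phi$ is unitarily similar to $W^{-1/2}(\partial W)W^{-1/2}$. In an eigenbasis of $Z$, with eigenvalues $\lambda_j$, this matrix has the entries
\begin{equation}\label{sinh}
(\partial Z)_{jk}\,\frac{\sinh d_{jk}}{d_{jk}},\qquad d_{jk}=\frac{\lambda_j-\lambda_k}2 .
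\end{equation}
It remains to use $(\sinh d/d)^2\ge1+d^2/3$.
\end{proof}

\begin{lemma}\label{var}
Consider a smooth family of positive definite functions $W$, continuous across $\T$ and smooth up to $\T$ from each side. Suppose that the variation $\delta W$ has compact support. Put $\sigma=W^{-1}\delta W$ and $P=W^{-1}\partial W$, and let $P_+,P_-$ be the limits of $P$ on $\T$ from $t<0$ and from $t>0$. Then
\[
\delta\iint\cL(W)=-2\iint_{t\ne0}\Tr(\sigma\,\bar\partial P)+2\pi\int_{\T}\Tr\big(\sigma(P_+-P_-)\big)\,dm .
\]
\end{lemma}

\begin{proof}
Put $\widetilde P=W^{-1}\bar\partial W$, so that $\|\Phi\|^2=\Tr P\widetilde P$. We have
\[
\delta\Tr P\widetilde P=\Tr(\widetilde P\,\partial\sigma+P\,\bar\partial\sigma),\qquad
\partial\widetilde P=\bar\partial P-[P,\widetilde P].
\]
Integrate by parts on each side of $\T$. Since $\partial_\theta W$ has no jump, we get
\[
\delta\iint\|\Phi\|^2=-\iint_{t\ne0}\Tr\sigma\big(2\bar\partial P-[P,\widetilde P]\big)+2\pi\int_{\T}\Tr\sigma(P_+-P_-)\,dm .
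\]

On the manifold of positive definite matrices, consider the forms $\eta=dg\,g^{-1}$ and $\Omega=\Tr(\eta\wedge\eta^*)$. By (\ref{Phi}), the pullback of $\Omega$ under $W$ is $(\|\Phi_u\|^2-\|\Phi_l\|^2)\,d\zeta\wedge d\bar\zeta$. We have $d\eta=\eta\wedge\eta$ and $d\eta^*=-\eta^*\wedge\eta^*$, and $\Tr\eta^3=0$ because $\eta$ is triangular. Hence
\[
d\Omega=\tfrac13\Tr(\eta+\eta^*)^3=\tfrac13\Tr(W^{-1}dW)^3 .
\]
By Stokes' theorem,
\[
\delta\iint\big(\|\Phi_u\|^2-\|\Phi_l\|^2\big)=\iint\Tr\sigma[P,\widetilde P].
\]
Here the two boundary terms cancel, as they involve only the restrictions of $W$ and $\delta W$ to $\T$. Subtracting this from the first formula proves the lemma.
\end{proof}

The form $\cL\,dt\,d\theta$ is conformally invariant, so the same computation applies on disks around $z=0$ and $z=\infty$.

Write $z^\alpha=\diag(z^{\alpha_k})$. An \textit{extension} of a positive definite weight $w$ on $\T$ is a continuous function $W$ on the cylinder, equal to $w$ on $\T$, for which
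\[
H_+=(z^\alpha)^*Wz^\alpha\quad(|z|\le1),\qquad H_-=(z^\beta)^*Wz^\beta\quad(|z|\ge1)
\]
are smooth and positive definite on the two closed disks, including $0$ and $\infty$. We put
\[
\cS(W):=\frac1{2\pi}\iint_{t<0}\cL(H_+)+\frac1{2\pi}\iint_{t>0}\cL(H_-)+\sum_k(\beta_k-\alpha_k)\int_{\T}h_k\,dm .
\]
Let $\cS_T\le\cS$ be the same expression with the double integrals restricted to $|t|<T$. Passing from $W$ to $H_+$ adds $2t\alpha_k$ to $h_k$ and, by (\ref{Phi}), preserves $\|\Phi_l\|$. The same is true for $H_-$ with $\beta_k$. As in (\ref{JT}), it follows that
\begin{equation}\label{ST}
\cS_T(W)=\frac1{2\pi}\iint_{|t|<T}\cL(W)+T(|\alpha|^2+|\beta|^2)+\sum_k\big(\beta_k\langle h_k\rangle_T-\alpha_k\langle h_k\rangle_{-T}\big).
\end{equation}

We recall the matrix Fej\'er--Riesz theorem \cite{Ros}. A trigonometric matrix polynomial of degree $d$ that is positive definite on $\T$ equals $QQ^*$, where $Q$ is a polynomial of degree at most $d$, invertible for $|z|\le1$. The factor is unique if $Q(0)$ is upper triangular with positive diagonal. It depends smoothly on the data, by the inverse function theorem. Indeed, the two spaces have equal dimension, and if $\delta(QQ^*)=0$, then $Q^{-1}\delta Q$ is holomorphic in the disk and skew-Hermitian on $\T$. It is therefore constant, and the normalization makes it zero.

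If $w^{-1}$ is a trigonometric polynomial, we can thus write
\begin{equation}\label{R}
w=R_+^*R_+=R_-^*R_-,\qquad R_+=Q_+^{-1}z^{-\alpha},\qquad R_-=Q_-^{-1}z^{-\beta}.
\end{equation}
Here $Q_\pm$ are polynomials in $z^{\pm1}$, invertible on the respective closed disks. The \textit{flat extension} of $w$ is $R_+^*R_+$ for $|z|\le1$ and $R_-^*R_-$ for $|z|\ge1$. For this extension, $P=R_\pm^{-1}\partial R_\pm$ is holomorphic off $\T$.

\begin{proposition}\label{szego}
Let $\alpha_k<\beta_k$ be any integers, and let $w$ be positive definite on $\T$.

i) If $z^{-\alpha}w^{-1}z^\beta$ is a polynomial in $z$, then $\log\cG_{\alpha\beta}(w)=\cS(W)$ for the flat extension $W$.

ii) In general, $\log\cG_{\alpha\beta}(w)\le\cS(W)$ for every extension $W$ of $w$.
\end{proposition}

\begin{proof}
i) Put $w_\tau^{-1}=(1-\tau)I+\tau w^{-1}$, $0\le\tau\le1$. These weights satisfy the hypothesis, and both sides vanish at $\tau=0$. We compare their derivatives, omitting $\tau$ from the notation.

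Split the variation of the flat extension into a part supported near $\T$ and parts supported in the open disks. By Lemma \ref{var} applied to $H_\pm$, the latter contribute nothing. For the former, (\ref{ST}) and Lemma \ref{var} give
\[
\delta\cS=\int\Tr\big((P_+-P_-)w^{-1}\delta w\big)\,dm .
\]

On $\T$, the function
\[
\Theta:=R_+R_-^{-1}=R_+w^{-1}R_-^*=Q_+^{-1}\,(z^{-\alpha}w^{-1}z^\beta)\,(Q_-^*)^{-1}
\]
is unitary, and it extends holomorphically to the closed unit disk. Let $\mathcal H^2$ be the $\C^\ell$-valued Hardy space. Since $\cV_{\alpha\beta}=z^\alpha\mathcal H^2\cap z^\beta(\mathcal H^2)^\perp$, multiplication by $R_+$ maps $(\cV_{\alpha\beta},\|\cdot\|_w)$ isometrically onto $\mathcal H^2\ominus\Theta\mathcal H^2$. This space has the reproducing kernel $(I-\Theta(z)\Theta(y)^*)/(1-z\bar y)$. At $y=z\in\T$ its value is
\[
(\partial\Theta)\Theta^{-1}=R_+(P_+-P_-)R_+^{-1}.
\]
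So an orthonormal basis $s_j$ of $\cV_{\alpha\beta}$ satisfies $\sum_js_js_j^*=(P_+-P_-)w^{-1}$ on $\T$. Consequently $\delta\log\cG_{\alpha\beta}=\sum_j\int s_j^*(\delta w)s_j\,dm=\delta\cS$.

ii) By approximation in $C^1$, we may assume that $w^{-1}$ is a trigonometric polynomial. Let $W_0$ be its flat extension. On each disk write $H_\pm=(Q_\pm^*)^{-1}H'Q_\pm^{-1}$, so that $H'=I$ on $\T$. The integrand $\Tr(\sigma\bar\partial P)$ is invariant under a holomorphic change of frame. Applying Lemma \ref{var} along the path $(1-\tau)I+\tau H'$ in both frames, we get
\[
\cS(W)-\cS(W_0)=\frac1{2\pi}\iint\cL(H')\ge0 .
\]

Subtracting an integer $M$ from all $\alpha_k$, or adding it to all $\beta_k$, does not change $Q_\pm$. It therefore adds $M\int\log\det w\,dm$ to $\cS(W_0)$. For large $M$, part i) applies to the three enlarged spaces in the Hadamard--Fischer inequality
\[
\cG_{\alpha,\beta}\,\cG_{\alpha-M,\beta+M}\le\cG_{\alpha-M,\beta}\,\cG_{\alpha,\beta+M}.
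\]
The terms containing $M$ cancel, leaving $\log\cG_{\alpha\beta}(w)\le\cS(W_0)$.
\end{proof}

By mollification, ii) remains true if $W$ is only continuous with locally square integrable gradient, and $H_\pm$ are smooth near $0$ and $\infty$.

\subsection{Proof of Theorem \ref{general}}\label{proof}

\begin{proof}
Denote the infimum by $\Lambda$, and write $\cG=\cG_{\alpha\beta}$ and $\cV=\cV_{\alpha\beta}$. Since the bands are disjoint, $\|\one^*s\|_{L^2}=\|s\|_{L^2}$ on $\cV$. Hence
\begin{equation}\label{crude}
e^{-Cn}\|s\|_{L^2}^2\le\|s\|_{w_n}^2\le e^{Cn}\|s\|^2_{L^2},\qquad s\in\cV .
\end{equation}

\textbf{Step 1.} The upper bound.

Let $X$ be a competitor and let $T$ be large. On each of the two strips $T-1\le|t|\le T$, interpolate between the diagonal matrix $X-X_0$ and its mean over that strip. By the Poincar\'e inequality, we may in this way make $X-X_0$ constant on $t\le-T$ and on $t\ge T$, with an arbitrarily small change of energy.

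Put $W=e^{nX}$ for $|t|\le T$, and continue $W$ so that $H_\pm$ are constant for $|t|\ge T$. On $\T$ the constraints give $W\ge e^{nV_i}v_iv_i^*/|v_i|^2$, so $w_n\le CW^{[2]}$. By (\ref{comm}) and Lemma \ref{alg},
\[
\cL(W^{[2]})\le\|\Phi(W)\|^2=\frac{n^2}4\|\nabla X\|^2,\qquad|t|<T .
\]
At $t=\pm T$ we have $h_k=nX_{kk}$. Proposition \ref{szego}\,ii), together with (\ref{ST}) and (\ref{JT}), yields
\[
\log\cG(w_n)\le\cS_T(W^{[2]})+O(n)\le n^2\cJ(X)+O(n).
\]
Thus $\limsup n^{-2}\log\cG(w_n)\le\Lambda$.

In Steps 2--4 we prove the lower bound when the $V_i$ are trigonometric polynomials.

\medskip
\textbf{Step 2.} Replacing the weight.

Write $V_i=\phi+\bar\phi$ with $\phi$ a polynomial in $z$. Let $q$ be the Taylor polynomial of $e^{n\phi}$ of degree $\lfloor Kn\rfloor$. If the constant $K$ is large, Cauchy's estimates give $|q|^2\asymp e^{nV_i}$ and $|q'|\le Cn|q|$ on $\T$. For $s\in\cV$, apply the Bernstein and Cauchy--Schwarz inequalities to the Laurent polynomial $q\,v_i^*s$, which has degree $O(n)$. We obtain
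\begin{equation}\label{bern}
\|\partial_\theta s\|_{w_n}\le Cn\|s\|_{w_n},\qquad e^{nV_i}|v_i^*s|^2\le Cn\|s\|_{w_n}^2\quad\text{on }\T .
\end{equation}
This is where we use that the vectors $v_i$ are constant.

Let $\Sigma(z)$ be the matrix whose columns form an orthonormal basis of $(\cV,\|\cdot\|_{w_n})$, and put $w=(\Sigma\Sigma^*)^{-1}$ on $\T$. Since $\partial_\theta$ maps $\cV$ into itself, $\partial_\theta\Sigma=\Sigma M$ for a constant matrix $M$ of operator norm at most $Cn$. From (\ref{crude}) and (\ref{bern}) we get
\begin{equation}\label{w}
e^{-Cn}I\le w\le e^{Cn}I,\qquad \pm\partial_\theta w\le Cn\,w,\qquad v_i^*w^{-1}v_i\le Cn\,e^{-nV_i}.
\end{equation}

The Gram matrix of the columns of $\Sigma$ for the weight $w$ has trace $\ell$. Its order exceeds $\ell$ for large $n$, so its determinant is at most $1$. Also $z^{-\alpha}w^{-1}z^\beta=(z^{-\alpha}\Sigma)(z^{-\beta}\Sigma)^*$ is a polynomial in $z$. If $W$ is the flat extension of $w$, Proposition \ref{szego}\,i) therefore gives
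\begin{equation}\label{low}
\log\cG(w_n)\ge\log\cG(w)=\cS(W)\ge\cS_T(W).
\end{equation}
From now on we take $T=n^2$.

\medskip
\textbf{Step 3.} Estimates for the flat extension.

We treat $|z|\le1$ and drop the subscript $+$; the other disk is handled in the same way. By (\ref{w}) and the maximum principle, $\|Q^{\pm1}\|\le e^{Cn}$. Let $X_0^{n}$ be defined like $X_0$, with $\alpha/n,\beta/n$ in place of $a,b$. Then
\begin{equation}\label{Wbd}
e^{-Cn}e^{nX_0^n}\le W\le e^{Cn}e^{nX_0^n}.
\end{equation}

The matrix $\Phi(W)$ is unitarily similar to
\[
\Gamma:=(\partial R)R^{-1}=-Q^{-1}\diag(\alpha_k)Q-zQ^{-1}Q',
\]
which is holomorphic in the disk. On $\T$ we have $\partial_\theta w=iR^*(\Gamma-\Gamma^*)R$, so $\|\Gamma-\Gamma^*\|\le Cn$ there. By Parseval's identity, the Taylor coefficients of $\Gamma$ satisfy
\[
\|\Gamma_0-\Gamma_0^*\|^2+\sum_{j\ge1}\|\Gamma_j\|^2\le Cn^2 .
\]
Moreover $\|\Gamma_0\|^2=|\alpha|^2+\frac12\|\Gamma_0-\Gamma_0^*\|^2\le Cn^2$. Consequently
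\begin{equation}\label{Gamma}
\langle\|\Phi\|^2\rangle_t\le Cn^2,\qquad\|\Phi\|\le Cn(1+|t|^{-1/2}),\qquad t\ne0 .
\end{equation}

The eigenvalues $-\alpha_k$ of $\Gamma_0$ are at mutual distance at least $n/C$. By Lagrange interpolation, its spectral projections $Q(0)^{-1}e_ke_k^*Q(0)$ are bounded uniformly in $n$. That is, the coordinate projections are uniformly bounded in the norm $|Q(0)^{-1}\xi|$ defined by $H(0)$. So $H(0)$ lies between constant multiples of its diagonal part. At $t=-T$ we have $\|Q(0)^{-1}Q(z)-I\|\le e^{Cn-T}$. We conclude that
\begin{equation}\label{ends}
C^{-1}D\le W\le CD\quad\text{at }t=\pm T,
\end{equation}
where at each end $D$ is a positive diagonal matrix.

\medskip
\textbf{Step 4.} Passing to the limit.

Put $W'=W^{[n^4]}$, $\Phi'=\Phi(W')$ and $X_n=\frac1n\log W'$. By Lemma \ref{alg}\,i) and (\ref{Gamma}),
\[
\iint_{|t|<T}\|\Phi'\|^2\le\iint_{|t|<T}\|\Phi_d\|^2+C .
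\]
By (\ref{ends}), (\ref{hk}) and the operator monotonicity of the logarithm, we have $h_k=n(X_n)_{kk}+O(\log n)$ at $t=\pm T$. Insert these facts in (\ref{ST}) and (\ref{low}), and use (\ref{JT}) with $\alpha/n,\beta/n$ in place of $a,b$. This gives
\begin{equation}\label{key}
\frac{\log\cG(w_n)}{n^2}\ge\frac1{8\pi}\iint_{|t|<T}\|\nabla(X_n-X_0^n)\|^2+\sum_k\frac{\beta_k-\alpha_k}n\int_{\T}(X_n)_{kk}\,dm+r_n-o(1),
\end{equation}
where, by Lemma \ref{alg}\,ii),
\[
r_n:=\frac1{2\pi n^2}\iint_{|t|<T}\Big(2\|\Phi_l\|^2+\|\Phi'\|^2-n^2\|\partial X_n\|^2\Big)\ge0 .
\]

Since $\|\Phi'\|\le\|\Phi\|$, Lemma \ref{alg}\,ii) and (\ref{Gamma}) have three consequences. The gradients $\nabla X_n$ are bounded in $L^2_{loc}$. They satisfy $\|\nabla X_n\|\le C(1+|t|^{-1/2})$, so the $X_n$ are equicontinuous, also across $\T$. Finally, $[X_n,\nabla X_n]=O(1/n)$ in $L^2_{loc}$. By (\ref{Wbd}), the $X_n$ are also locally bounded.

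Choose a sequence along which $n^{-2}\log\cG(w_n)$ tends to its lower limit, $X_n\to X$ locally uniformly, and $\nabla X_n\to\nabla X$ weakly in $L^2_{loc}$. Then $X$ satisfies (\ref{comm}). By (\ref{key}) and lower semicontinuity,
\[
\cJ(X)\le\liminf_{n\to\infty}n^{-2}\log\cG(w_n)<\infty .
\]

It remains to show that $X$ is a competitor. We use the following observation: if Hermitian matrices $Z_n$ tend to $Z$, and $v^*e^{-nZ_n}v\le e^{-n(c-o(1))}$, then $v\in E_c(Z)$. Indeed, for $c'<c$, the component of $v$ along the eigenvectors of $Z_n$ with eigenvalues below $c'$ tends to zero.

The last inequality in (\ref{w}) now gives $v_i\in E_{V_i}(X)$ on $\T$. Next apply the observation to $X_n$ and to $-X_n$, using (\ref{Wbd}). It shows that $e_k$ lies in the span of the eigenvectors of $X$ whose eigenvalues are within $C$ of $(X_0)_{kk}$. For large $|t|$ these $\ell$ intervals are disjoint, so $X$ is diagonal. Hence $\cJ(X)\ge\Lambda$. This proves the lower bound, and it also shows that $X$ is a minimizer.

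\medskip
\textbf{Step 5.} Piecewise continuous $V_i$.

Fix $0<\ve<1$. Choose trigonometric polynomials $V_i'$ with $V_i\le V_i'\le\sup V_i+1$, such that $V_i'\le V_i+\ve$ outside short arcs around the discontinuities. Let $w_n'$ and $\Lambda'$ correspond to the $V_i'$. Their constraints are stronger, so $\Lambda'\ge\Lambda$.

If the arcs are short enough, Lemma \ref{short} and (\ref{crude}) give $\|s\|_{w_n'}^2\le2e^{\ve n}\|s\|_{w_n}^2$ on a subspace of $\cV$ of codimension at most $C\ve n$. On all of $\cV$, the ratio of the two forms is at most $e^{Cn}$. Both constants are independent of $\ve$. By the min-max principle,
\[
\log\cG(w_n')\le\log\cG(w_n)+C\ve n^2+O(n).
\]
Therefore $\liminf n^{-2}\log\cG(w_n)\ge\Lambda-C\ve$, and the proof is complete.
\end{proof}

\subsection{Structure of the minimizer}

We return to problem (\ref{Lambda}). The first result says that the minimizer is built from an $\ell$-sheeted analytic curve over each disk, and that its trace determines the limiting density of points.

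\begin{proposition}\label{curve}
Let $V$ be a real trigonometric polynomial. The infimum in (\ref{Lambda}) is attained at a field $X$ for which the coefficients of $\det(\xi I-\partial X)$ agree almost everywhere with functions holomorphic off $\T$. The measure of Lemma \ref{diff} is $\mu_V=-\frac1{4\pi}\Delta\Tr X$.
\end{proposition}

\begin{proof}
Take $X$ from Step 4. The left side of (\ref{key}) tends to $\cJ(X)$. Hence $r_n\to0$, and $\nabla X_n\to\nabla X$ strongly in $L^2_{loc}$. By (\ref{sinh}), the characteristic polynomial of $\Phi'/n$ tends locally in measure to that of $\partial X$. By Lemma \ref{alg}\,i), so does that of $\Phi_d/n$. Since $\Phi_l/n\to0$ in $L^2_{loc}$ and $\Phi/n$ is locally bounded off $\T$, so does that of $\Phi/n$. The last polynomial is $\det(\xi I-\Gamma/n)$, whose coefficients are holomorphic and locally bounded. This proves the first assertion.

For a real smooth $\psi$ with compact support in the cylinder, we have $\Lambda_B(V+s\psi)\le\cJ(X+s\psi I)$, with equality at $s=0$. Equating the derivatives gives $\int\psi\,d\mu_V=\frac1{4\pi}\iint\nabla\psi\cdot\nabla\Tr X$.
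\end{proof}

For two bands, the commutation condition becomes a condition of disjoint supports.

\begin{proposition}\label{two}
Let $\ell=2$. The value $\Lambda_B(V)$ is the infimum of $\cJ$ over the real continuous fields
\[
X=\begin{pmatrix}\tau+p&q\\ q&\tau-p\end{pmatrix},\qquad q\ge0,\qquad pq=0,
\]
such that $\nabla(X-X_0)\in L^2$, $q=0$ for large $|t|$, and $\tau+q-|p|\ge V$ on $\T$.
\end{proposition}

\begin{proof}
These fields are competitors in (\ref{Lambda}). Conversely, write a competitor as $\tau I+uJ$, where $u\ge0$ and, on $\{u>0\}$, $J$ is Hermitian with eigenvalues $\pm1$. By (\ref{comm}), $\nabla J$ commutes with $J$. It also anticommutes with $J$, because $J^2=I$. So $J$ is constant on each component of $\{u>0\}$.

Replace $u$ by $0$ on each component where the top eigenvector of $J$ is not parallel to $e_1$, $e_2$ or $\one$. Such components lie in a bounded range of $t$, so by (\ref{JT}) the energy does not increase. On them the constraint reads $\tau-u\ge V$, so it is preserved. The new field has the stated form.
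\end{proof}

Finally, we solve the problem in an explicit range, in which the strong Szeg\H o term is counted once for each band. For a smooth real $V$, put $\dot V=\sum_j|j|\widehat V(j)z^j$.

\begin{proposition}\label{gauss}
Suppose that, on $\T$, $\dot V\ge-(b_k-a_k)$ for $k\le\ell$ and $\dot V\le a_{k+1}-b_k$ for $k<\ell$. Then
\[
\Lambda_B(V)=|B|\,\widehat V(0)+\ell\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{j\ge1}j|\widehat V(j)|^2 .
\]
\end{proposition}

\begin{proof}
Extend $V$ harmonically to both disks. The competitor $X_0+VI$ has the stated energy.

For the lower bound, let $X$ be any competitor, and put $W=e^{sX}$ with $s>0$. Let $e^{s\phi_k}$ and $e^{s\psi_k}$ be the principal minors of $W$ with index sets $\{1,\dots,k\}$ and $\{k,\dots,\ell\}$. Put $\phi_0=\psi_{\ell+1}=0$ and $\tau=\phi_\ell=\psi_1$. On $\T$,
\begin{equation}\label{fischer}
\phi_k+\psi_{k+1}-\tau\ge0,\qquad\phi_k+\psi_k-\tau\ge V-s^{-1}\log\ell .
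\end{equation}
The first is Fischer's inequality. For the second, let $G'$ be the Gram determinant of $e_1-e_k,\dots,e_{k-1}-e_k$ with respect to $W$. Fischer's inequality gives $e^{s\tau}\le G'e^{s\psi_k}$, while $W\ge e^{sV}\one\one^*/\ell$ gives $e^{s\phi_k}\ge G'e^{sV}/\ell$.

Put $y_k=\phi_k-\phi_{k-1}$ and $y_k'=\psi_k-\psi_{k+1}$. Lemma \ref{alg}\,ii), applied with both orders of the coordinates, shows that $\sum_k|\nabla y_k|^2$ and $\sum_k|\nabla y_k'|^2$ are at most $\|\nabla X\|^2$. For large $|t|$ we have $y_k=y_k'=X_{kk}$. So the right side of (\ref{JT}) does not increase if $X$ is replaced by $\diag(y_k)$ for $t<0$ and by $\diag(y_k')$ for $t>0$.

On either half of the cylinder, expanding $\iint|\nabla(y-V)|^2\ge0$ gives
\[
\frac1{8\pi}\iint|\nabla y|^2\ge\frac12\int_{\T}y\dot V\,dm-\frac{\mathcal E}2 .
\]
Apply this to $y_k+2ta_k$ and to $y_k'+2tb_k$. With $a_k'=a_k-\dot V/2$ and $b_k'=b_k+\dot V/2$, we get
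\[
\cJ(X)\ge\int_{\T}\sum_k(b_k'y_k'-a_k'y_k)\,dm-\ell\,\mathcal E .
\]
By summation by parts, the integrand equals
\[
\sum_{k\le\ell}(b_k'-a_k')(\phi_k+\psi_k-\tau)+\sum_{k<\ell}(a_{k+1}'-b_k')(\phi_k+\psi_{k+1}-\tau).
\]
The hypotheses say that all the coefficients are nonnegative. Using (\ref{fischer}) and letting $s\to\infty$, we obtain
\[
\cJ(X)\ge\int V\big(|B|+\ell\dot V\big)\,dm-\ell\,\mathcal E=|B|\,\widehat V(0)+\ell\,\mathcal E .\qedhere
\]
\end{proof}

\end{document}
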